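# Forked Lightning: Tight Bounds for Robust MDPs with Fractional Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust Markov decision processes in which Nature spends a deviation budget over time and may spend it in fractions. These models are solved approximately by discretizing the remaining budget. We show that discretization is essentially optimal: accuracy $\varepsilon$ can be reached in time nearly linear in $1/\varepsilon$, and no smaller exponent is possible under the Strong Exponential Time Hypothesis. With $\varepsilon$ in binary the problem is PSPACE-complete. The lower bounds need only one unit of budget and, besides uncertain rewards, a single uncertain transition probability. Without that transition, and with an undiscounted budget, time polynomial in $\log(1/\varepsilon)$ suffices.

## 1. Introduction

Robust Markov decision processes (MDPs) protect a controller against errors in its model by planning for the worst parameters in a given set (Nilim & El Ghaoui, 2005; Iyengar, 2005). To limit the resulting pessimism, Mannor et al. (2012) proposed the "Lightning Does not Strike Twice" (LDST) model, which gives Nature a budget $D$ of deviations. Its non-adaptive version is NP-hard. In its adaptive version the decision maker observes each deviation, and backward induction over the remaining budget solves the problem (see also Mannor et al., 2016). The same paper lets small deviations cost a fraction of a unit, and solves this *continuous* model approximately by discretization.

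Later hardness results concern parameters that are fixed in advance and hidden from the decision maker (Wiesemann et al., 2013; Wu et al., 2024; Suilen & Pérez, 2026). They do not apply to the adaptive models, in which nothing is hidden and the coupling is a single number. One might even expect fractional budgets to be easier than integral ones, as they are for two-stage combinatorial problems with uncertain costs (Goerigk et al., 2022).

In this paper we show the opposite. If Nature may split one deviation into pieces, a single uncertain transition makes the problem PSPACE-hard. We also determine the optimal exponent of $1/\varepsilon$ in the running time, which is $1$ with that transition and $0$ without it. For whole deviations, we show that the dependence of backward induction on the horizon and the budget is optimal as well. To our knowledge, these are the first running-time lower bounds for either adaptive model.

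The closest earlier work is on one-clock priced timed games. Fearnley et al. (2020) prove that these are PSPACE-hard, and that their $\varepsilon$-optimal strategies may need order $1/\varepsilon$ change points. We borrow their plan: measure values relative to a linear function, build triangle waves, read a truth assignment from a scalar, and implement quantifiers by charging for changes to that scalar. Their waves use a pointwise minimum at every level. That operation is unavailable here, since Nature influences the successor of only one state and must spend budget to do so. Our main step, Lemma 3, builds the waves without minima, and loses so little amplitude that the resulting time bound is tight.

Section 2 recalls the model, and Section 3 states the results for continuous deviations. Section 4 proves the main theorem. Section 5 treats whole deviations, and Section 6 concludes.

## 2. Preliminaries

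An uncertain MDP (uMDP) has a horizon $T$, finite state and action sets $\mathcal S$ and $\mathcal A$, an initial state $s_1$, and a budget $D$. Each state has nominal parameters $(p^0_s,r^0_s)$ in an uncertainty set $\mathcal U_s$. We take $\mathcal U_s$ to be a polytope given by its vertices. All data are rational and all rewards lie in $[-1,1]$. We write $N$ for the input length, with a finite $T$ counted in unary.

At stage $t$ the decision maker picks an action. Nature then picks $b_t\in[0,1]$ and $(p,r)\in\mathcal U_s$, and the stage is played with the parameters $(1-b_t)(p_s^0,r_s^0)+b_t(p,r)$. The decision maker observes Nature's move. Every trajectory must satisfy $\sum_t\beta^{t-1}b_t\le D$, and the payoff is $\mathbb E\sum_t\gamma^{t-1}r_t$, where $0<\gamma\le\beta\le1$.

Let $d$ be the remaining budget, in the units of the current stage. For finite $T$, the value function satisfies $v_{T+1}=0$ and

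$$v_t(s,d)=\max_{a}\ \min_{0\le b\le\min(1,d)}\big[(1-b)\,q(d-b)+b\,\underline q(d-b)\big],\tag{1}$$

where, suppressing the dependence on $(t,s,a)$,

$$q(x)=r^0(s,a)+\gamma\sum_{s'}p^0(s'|s,a)\,v_{t+1}(s',x/\beta),$$

and $\underline q(x)$ is the minimum of the same expression over $(p,r)\in\mathcal U_s$. The *value* is $v_1(s_1,D)$. A strategy is $\varepsilon$-*optimal* if it guarantees the value minus $\varepsilon$.

**Lemma 1.** *For each action, the minimum in (1) is nonincreasing and $2T$-Lipschitz in $d$, and constant for $d\ge T-t+1$. The same holds for $v_t(s,\cdot)$.*

The proof is in Appendix A. Problem 6 of Mannor et al. (2012) charges Nature the least $b_t$ that produces the realized parameters. By monotonicity Nature never gains from paying more, so the two formulations agree. Taking $b_t\in\{0,1\}$ and $\gamma=\beta=1$ gives their Problem 3, which we call the model with *whole deviations*.

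For a fixed $\gamma<1$, an infinite horizon can be truncated after $O(\log(1/\varepsilon))$ stages, so we state algorithms for finite $T$ only.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi, 2001) asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$.

## 3. Continuous Deviations

We begin with the bound that we will show to be optimal. Discretizing a scalar state is a standard device (e.g., Halman et al., 2014), but a direct implementation of (1) examines all pairs of grid points. This quadratic cost can be avoided, as we show in Appendix A.

**Theorem 1.** *The value can be computed within $\varepsilon$, together with an $\varepsilon$-optimal strategy, in time $\varepsilon^{-1}\,\mathrm{poly}(N,\log(1/\varepsilon))$. The value can also be computed within $\varepsilon$ in space $\mathrm{poly}(N,\log(1/\varepsilon))$.*

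### 3.1. Computational Complexity

Our lower bounds hold for a very restricted class of instances.

**Definition 1.** A uMDP is *simple* if every $\mathcal U_s$ is a point or a line segment, only one state has uncertain transitions, and that state has one action and two successors.

A strategy *uses $n$ cells* if, for each stage and state, its action distribution is a function of the remaining budget that is constant on each of $n$ intervals covering the budget range. The following is our main result.

**Theorem 2.** *Consider simple uMDPs with finite horizon, $\gamma=\beta=1$, $D=1$, and at most two actions per state.*

*(a) Computing the value within $\varepsilon$, with $\varepsilon$ given in binary, is PSPACE-hard.*

*(b) Under SETH, there are no constants $c,\eta>0$ for which this can be done in time $O(N^c\varepsilon^{-(1-\eta)})$.*

*(c) Unconditionally, for a sequence $\varepsilon\to0$ there are instances of size $\mathrm{polylog}(1/\varepsilon)$ in which every $\varepsilon$-optimal strategy, even a randomized one, needs at least $\varepsilon^{-1+o(1)}$ cells.*

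*All three statements also hold for the infinite horizon, for any fixed rationals $\gamma\le\beta\le1$ with $\gamma<1$, if we allow $D\le1$ and any number of actions.*

By Theorem 1, each part is tight. In particular, no choice of grid, uniform or not, improves the exponent of $1/\varepsilon$.

### 3.2. Reward-Uncertainty Case

The one uncertain transition in Theorem 2 is needed. Without it the value is convex in the budget, and Nature simply spends down toward a reserve level, much as in a base-stock inventory policy. Appendix B proves the following.

**Theorem 3.** *If only rewards are uncertain and $\beta=1$, then the value can be computed within $\varepsilon$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$, for any $D$.*

## 4. A Single Uncertain Transition

We first describe the idea behind Theorem 2. Uncertain rewards alone produce only convex functions of the budget. The uncertain transition supplies one concave corner. An uncertain reward can then slide that corner to a new position, and a choice among $M$ differently slid copies collects all $M$ corners.

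Repeating this step multiplies the number of teeth of a triangle wave by $M$, while dividing its slope by only $3$. The resulting waves let the decision maker read the digits of the remaining budget, which Nature writes by spending.

### 4.1. Building Value Functions

Let $\gamma=\beta=D=1$. Our uMDPs are acyclic apart from an absorbing sink with zero reward, and $T$ exceeds the length of every path to the sink. Values therefore do not depend on the stage. The *profile* of a state $s$ is

$$f(d)=v(s,d)+d,\qquad d\in[0,1].$$

Starting from existing profiles, one new state gives each of the following profiles, by substitution in (1).

- **(G1)** $c+\sigma d$, for $\sigma\le1$. Move to the sink, with nominal reward $c$ and reward interval $[c-1+\sigma,\,c]$.
- **(G2)** $\max_i f_i$. Use one zero-reward action for each $i$.
- **(G3)** $c+\sum_i\mu_if_i$, for $\mu_i\ge0$ with $\sum_i\mu_i\le1$. Collect $c$ and move at random, sending the unused probability to a state with profile $0$.
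- **(G4)** $E_hf(d)=\min_{0\le x\le d}\,[f(x)+h(d-x)]$, for $h\in[0,1]$. Move to $f$, with nominal reward $0$ and reward interval $[h-1,0]$.
- **(G5)** $\min_{0\le x\le d}\,[f(x)+(d-x)(g(x)-f(x)+1)]$. The reward is $0$, the nominal successor is $f$, and the other endpoint of the uncertainty set moves to $g$.

Only (G5) has an uncertain transition, and we use it once. Replacing (G2) by a binary tree leaves two actions per state. All rewards below lie in $[-2,2]$, and we halve them at the end.

For $\delta>0$ define two opposite triangle waves,

$$\omega_\delta(x)=\operatorname{dist}(x,2\delta\mathbb Z),\qquad \bar\omega_\delta(x)=\delta-\omega_\delta(x).$$

A profile *represents $\phi$ from $z$* if it is nonnegative on $[0,1]$ and equals $\phi$ on $[z,1]$.

**Lemma 2.** *With $O(1)$ states and one use of (G5), both $\omega_{1/3}/16$ and $\bar\omega_{1/3}/16$ can be represented from $1/3$.*

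*Proof.* The profile $|d-2/3|/16$ represents the first wave, and needs only (G1) and (G2).

For the second, let $f(x)=|x-1/3|/4$ and $g(x)=f(x)+3x/4-1$. Each is a maximum of two affine functions with slopes at most $1$. The objective in (G5) becomes

$$\tfrac14\big(|x-1/3|+3x(d-x)\big).$$

It is concave in $x$ on each side of $1/3$, so its minimum is attained at a feasible point of $\{0,1/3,d\}$. The resulting profile is

$$S(d)=\tfrac14\min\{|d-1/3|,\,1/3\}.$$

Now form $S(d)/2-(d-1/3)/16$ by (G1) and (G3). It is nonnegative on $[0,1]$ and equals $\min\{d-1/3,\,1-d\}/16$ on $[1/3,1]$, as required. $\square$

**Lemma 3.** *Suppose that $\kappa\omega_\delta$ and $\kappa\bar\omega_\delta$ are represented from $z\in\delta\mathbb Z$, where $0<\kappa\le1$. Let $M\ge2$ be an integer and $\delta'=\delta/M$. Each of the following can be represented from $z+\delta$, using $O(M)$ new states of types (G1)–(G4):*

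*(i) $(\kappa/3)\,\omega_{\delta'}$ and $(\kappa/3)\,\bar\omega_{\delta'}$;*

*(ii) $(\kappa\delta'/6)\,\phi$, for any $2\delta$-periodic $\phi$ that takes values in $\{0,1\}$ on $\delta'\mathbb Z$ and is affine between consecutive points of $\delta'\mathbb Z$.*

*Proof.* For $\xi\in\delta'\mathbb Z$, consider the periodic hat function

$$\Lambda_\xi(x)=\max\{0,\ \delta'-\operatorname{dist}(x,\xi+2\delta\mathbb Z)\}.$$

There are $2M$ distinct hats. We claim that $(\kappa/3)\Lambda_\xi$ can be represented from $z+\delta$ with $O(1)$ new states.

If $\xi\in\delta\mathbb Z$, one of the two waves peaks at $\xi$. With $f$ its profile, take $\max\{0,\ f/3-\kappa(\delta-\delta')/3\}$.

Otherwise, let $\omega$ be the wave that is decreasing at $\xi$. Let $f$ be its profile and $\bar f$ the profile of the other wave. Fix $x\in[z+\delta,1]$, let $x_0$ be the last zero of $\omega$ at or before $x$, and put $u=x-x_0$. One of $z$ and $z+\delta$ is a zero of $\omega$, so $x_0\ge z$. Thus

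$$f(x)=\kappa\min\{u,2\delta-u\},\qquad \bar f(x)=\kappa|u-\delta|.$$

In the coordinate $u$, the hat is centered at some $u_0\in[\delta+\delta',\,2\delta-\delta']$. Set $h=2\delta/u_0-1\in(0,1)$.

We evaluate $E_{\kappa h}f(x)$. Points to the left of $x_0$ are no better than $x_0$, because $f\ge0$ and $f(x_0)=0$. On $[x_0,x]$ the objective is concave, so an endpoint is optimal. Hence

$$E_{\kappa h}f(x)=\kappa\min\{hu,\,2\delta-u\},$$

whose corner is at $u_0$. Define

$$W(u)=\frac{2\min\{hu,\,2\delta-u\}+(1-h)|u-\delta|}{1+h}.$$

Then $(\kappa/3)W$ is a nonnegative combination of $E_{\kappa h}f$ and $\bar f$ with total weight $(3-h)/(3+3h)\le1$, so (G3) produces it.

On $[\delta,2\delta]$, the slope of $W$ is $1$ before $u_0$ and $-1$ after it. There we have $W(u)=W(u_0)-|u-u_0|$. On $[0,\delta]$ the function $W$ is affine, and $W(0)=W(2\delta)$. There we have

$$W(u)\le\max\{W(\delta),W(2\delta)\}\le W(u_0)-\delta'.$$

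It follows that $\Lambda_\xi(x)=\max\{0,\ W(u)-W(u_0)+\delta'\}$. The final maximum with $0$ also makes the profile nonnegative on all of $[0,1]$. This proves the claim.

Call a hat even or odd according to the parity of $\xi/\delta'$. The maximum of the even hats is $\bar\omega_{\delta'}$, and the maximum of the odd hats is $\omega_{\delta'}$. This gives (i). Distinct hats of equal parity are never both positive, so

$$\delta'\phi=\max_{\xi\text{ even},\ \phi(\xi)=1}\Lambda_\xi\ +\max_{\xi\text{ odd},\ \phi(\xi)=1}\Lambda_\xi,$$

where an empty maximum is $0$. Averaging the two corresponding profiles gives (ii). $\square$

We now use the waves to read digits. Fix integers $\ell\ge1$ and $K\ge2$, and a multiple $M\ge4K$ of $K$. Put

$$P_j=\tfrac23M^{-j},\qquad \theta_j=P_j/K,\qquad H=\tfrac1{288}\,3^{-\ell}M^{-\ell-1}.$$

The *marks of level $j$* are the points $1-i\theta_j$ with $i\in\mathbb Z$. The *digit* of such a mark is $i\bmod K$.

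**Lemma 4.** *There is a simple uMDP with $O(\ell M)$ states to which, for any $j\in[1:\ell]$ and $I\subseteq[0:K-1]$, we can add a profile $\psi_{j,I}\ge0$ using $O(M)$ states of types (G1)–(G4). On $[3/4,1]$ this profile is at most $H$, and:*

*(i) it equals $H$ within distance $5\theta_j/8$ of a level-$j$ mark whose digit is in $I$;*

*(ii) it equals $0$ at distance less than $\theta_j/8$ from a level-$j$ mark whose digit is not in $I$.*

*Proof.* Start from Lemma 2 and iterate Lemma 3(i). Level $j$ has half-period $\delta_j=P_j/2$ and slope $\kappa_j=3^{-j}/16$. It is represented from

$$z_j=1/3+\delta_0+\dots+\delta_{j-1}\in\delta_j\mathbb Z.$$

Since $M\ge8$, every $z_j$ is below $3/4$.

Apply Lemma 3(ii) at level $j$. Let $\phi$ equal $1$ at those points of $\delta_{j+1}\mathbb Z$ that lie within $3\theta_j/4$ of a mark with digit in $I$, and $0$ at the other points of $\delta_{j+1}\mathbb Z$. The amplitude $\kappa_j\delta_{j+1}/6$ is at least $H$, and (G3) scales it down to $H$. Both properties follow from $\delta_{j+1}\le\theta_j/8$. $\square$

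### 4.2. Finite-Horizon Case

Let $\varphi$ be a quantified CNF formula with exactly $k$ literals per clause, repetitions allowed. Suppose that its variables form $\ell$ consecutive blocks of $\log_2K$ variables, each block existential or universal. We identify the assignments of a block with the digits $[0:K-1]$. Take

$$M=32k\ell K,\qquad h_j=\frac{H}{2k\ell P_j}\le1.$$

For a literal $\lambda$ in block $j$, let $\psi_\lambda=\psi_{j,I}$, where $I$ is the set of digits that make $\lambda$ *false*. Define the profile

$$F_{\ell+1}=\max_{\text{clauses }C}\ \frac1k\sum_{\lambda\in C}\psi_\lambda,$$

and for $j=\ell,\dots,1$,

$$F_j=\begin{cases}E_{h_j}F_{j+1},&\text{block $j$ existential;}\\[2pt] \max_{e\in[0:K-1]}E_{h_j}\max\{F_{j+1},\ \psi_{j,[0:K-1]\setminus\{e\}}\},&\text{block $j$ universal.}\end{cases}$$

**Lemma 5.** *If $\varphi$ is true, then $F_1(1)\le H-H/(2k)$. If $\varphi$ is false, then $F_1(1)\ge H$.*

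*Proof.* Read the recursion as a game on a number $x$, initially $1$. In round $j$, Nature decreases $x$ and pays a toll of $h_j$ per unit. In a universal round the decision maker first names a digit $e$. After Nature's move in that round, she may *challenge*, which ends the game with the payment $\psi_{j,[0:K-1]\setminus\{e\}}(x)$. After round $\ell$ she picks a clause and receives the average of its $\psi_\lambda(x)$. All tolls and payments are nonnegative.

Call a move in round $j$ *short* if its length is less than $2k\ell P_j$. Any other move costs at least $H$. If all moves are short, then those after round $j$ have total length less than

$$\frac{2k\ell P_j}{M-1}\le\frac{\theta_j}{8}.\tag{2}$$

Taking $j=0$ shows that $x$ stays in $[3/4,1]$ as long as the moves are short.

Suppose that $\varphi$ is true. In round $j$ Nature moves by $e_j\theta_j$. Here $e_j$ is the named digit in a universal round, and is given by a winning strategy for $\varphi$ in an existential round. Each move is less than $P_j$, so the tolls total at most $H/(2k)$.

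For $i<j$, the number $\theta_i$ is a multiple of $P_j$. Hence, after round $j$, $x$ is a level-$j$ mark with digit $e_j$, and a challenge pays $0$. By (2) and Lemma 4(ii), every true literal has $\psi_\lambda(x)=0$ at the end. Every clause contains a true literal and so pays at most $H-H/k$. The total is at most $H-H/(2k)$.

Suppose that $\varphi$ is false. We may assume that all of Nature's moves are short. After round $j$, the decision maker records the digit $e_j$ of a nearest level-$j$ mark, which is within $\theta_j/2$ of $x$. In universal rounds she names the digit prescribed by a refuting strategy for $\varphi$, given the digits recorded so far.

If $e_j$ differs from the named digit, she challenges and receives $H$ by Lemma 4(i). If this never happens, the recorded assignment falsifies some clause. By (2), the final $x$ is within $5\theta_j/8$ of the mark recorded in round $j$, for every $j$. That clause therefore pays $H$. $\square$

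*Proof of Theorem 2, finite horizon.* Start in the state with profile $F_1$ and halve the rewards. The value is $(F_1(1)-1)/2$. By Lemma 5, computing it within $\varepsilon=H/(10k)$ decides $\varphi$.

The instance uses at most $\ell K+2\ell\log_2K$ profiles $\psi_{j,I}$, and its numbers have $O(\ell\log M)$ bits. Its size and construction time are thus $O((K|\varphi|)^{c_0})$ for an absolute constant $c_0$.

(a) Take $K=2$ and $k=3$. Then $N$ and $\log(1/\varepsilon)$ are polynomial in $|\varphi|$. Deciding quantified 3-CNF formulas is PSPACE-hard (Stockmeyer & Meyer, 1973).

(b) Suppose that such an algorithm exists, where we may assume $c\ge1$ and $\eta<1$. Fix an integer $\ell\ge2(cc_0+1)/\eta$. Split the $n$ variables of a $k$-SAT instance into $\ell$ existential blocks, adding dummy variables so that $K=2^{\lceil n/\ell\rceil}$. For constant $k$ we have $1/\varepsilon=O(K^{\ell+1})$. Satisfiability is then decided in time

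$$K^{cc_0+(\ell+1)(1-\eta)}\,\mathrm{poly}(n)\le 2^{(1-\eta/2)n}\,\mathrm{poly}(n).$$

This holds for every $k$, contradicting SETH.

(c) Apply Lemma 4 with $K=2$ and $M=8\ell$. For $e\in\{0,1\}$ let

$$g_e(x)=\max\{\psi_{\ell,\{e\}}(x),\ 7/8-x\}.$$

Start in the state with profile $F=E_0\max\{g_0,g_1\}$. Since $\max\{g_0,g_1\}\ge H$ on $[0,1]$, we have $F(1)\ge H$.

Nature can move without toll to any level-$\ell$ mark in $[7/8,1]$. At such a mark with digit $e$, we have $g_e=H$ and $g_{1-e}=0$. A strategy that selects $g_e$ there with probability at most $1/2$ loses at least $H/4$ after the rewards are halved. So for $\varepsilon=H/5$, an $\varepsilon$-optimal strategy must favor different actions at consecutive marks.

It therefore needs at least $1/(8\theta_\ell)=3M^\ell/8$ cells. Since $1/\varepsilon=1440\cdot3^\ell M^{\ell+1}$ and $M=8\ell$, this number is $\varepsilon^{-1+o(1)}$ as $\ell\to\infty$. The instance has size $\mathrm{poly}(\ell)$. $\square$

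### 4.3. Discounted Infinite-Horizon Case

*Proof of Theorem 2, infinite horizon.* Implement each maximum by a single state, so that all paths to the sink have length $O(\ell)$. Insert zero-reward states on edges so that each state other than the sink can be visited at only one stage $t\le L$, where $L=O(\ell)$. We place the (G5) state at stage $L-2$, and its descendants, which no other state uses, at stages $L-1$ and $L$.

Set $D=\beta^{L-1}$ and measure the budget as a fraction of $D$. Spending a fraction $y\le1$ at stage $t$ means choosing $b_t=\beta^{L-t}y$, which never exceeds $1$. Replace each reward interval $[c-\rho,c]$ at stage $t$, including those with $\rho=0$, by

$$\gamma^{1-t}\,[\,c-\beta^{t-L}\rho,\ c\,].$$

Spending $y$ now yields the discounted reward $c-\rho y$, as before. Hence (G1)–(G4) are unchanged.

In (G5), the difference $g-f$ is now multiplied by $\beta^2$. In Lemma 2 we therefore use

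$$f(x)=\beta^2|x-1/3|/4,\qquad g(x)=f(x)+3x/4-\beta^{-2}.$$

These give the profile $\beta^2S$, and the construction proceeds with all $\kappa_j$ and $H$ multiplied by $\beta^2$.

Finally, scaling the rewards into $[-1,1]$ divides $\varepsilon$ by $2^{O(\ell)}$. This adds $O(\ell)$ bits in (a), a constant factor in (b), and a factor $M^{o(\ell)}$ in (c). All three conclusions remain valid. $\square$

## 5. Whole Deviations

For whole deviations, Algorithm 1 of Mannor et al. (2012) fills a table with $T(D+1)$ entries per state. Theorem 4 shows that this product cannot be reduced by any polynomial factor. The proof uses the classical encoding of assignments by residues (Stockmeyer & Meyer, 1973), and makes Nature exhaust its budget exactly, as in countdown games (Jurdziński et al., 2008).

**Theorem 4.** *Assume SETH, and fix $c,\eta>0$ and a rational $\tau\in(0,1]$. With whole deviations, the value cannot be computed within $1/5$ in time $O((TD)^{1-\eta}|\mathcal S|^c)$. This holds even with two actions, with line segments as uncertainty sets, and with $D=T^{\tau+o(1)}$.*

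*Proof.* Each action has a deterministic nominal transition, its *free edge*. A state with one action may also have a deterministic *paid edge*, which is the other endpoint of $\mathcal U_s$. By linearity and monotonicity in the budget, Nature needs only these two options.

Give each state a label $\chi\in\{0,1\}$, equal to $1$ unless stated otherwise. An edge from $s$ to $s'$ has reward $(\chi(s')-\chi(s))/2$, reduced by $1/2$ if it is paid. Say that Nature *wins* if it uses exactly $D$ paid edges and the final state has label $0$. The rewards telescope, so the payoff is $-(D+1)/2$ if Nature wins, and at least $-D/2$ otherwise.

Split the $n$ variables of a $k$-SAT instance into $\ell=\ell_1+\ell_2$ blocks, where $\ell_2=\tau\ell_1$ and $\ell\ge2c/\eta$ is a constant. Let $K=2^{\lceil n/\ell\rceil}$. The numbers $m_i=1+i\,\ell!\,K$, for $i\in[1:\ell]$, are pairwise coprime. Set

$$D=4\prod_{i\le\ell_2}m_i,\qquad T=16\prod_{i>\ell_2}m_i\ \ge 4D.$$

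A pair $(R,d)$ of remaining stages and remaining budget encodes an assignment. Block $i$ receives the digit $(d\bmod m_i)\bmod K$ if $i\le\ell_2$, and $(R\bmod m_i)\bmod K$ otherwise. By the Chinese remainder theorem, every assignment is encoded by a pair with $d\in[D/4,D/2)$ and $R\in[T/4,T/2)$.

The initial state has a free loop and a paid edge to a second state. The second state has a paid loop and a free edge to a state $s_*$. Nature can thus reach $s_*$ with any pair in the above range.

From $s_*$ the decision maker selects a clause through a binary tree. Nature then selects one of its literals by taking a paid edge off a path of $k$ states. The free edges of this path lead along it and then to an absorbing state. Each occurrence of a literal of block $i$ has its own cycle of $m_i$ states, entered a known number of stages after $s_*$.

- If $i>\ell_2$, both edges advance along the cycle. The final position is determined by $R\bmod m_i$. Label it $0$ exactly when this residue makes the literal true.
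- If $i\le\ell_2$, the paid edge advances, and the free edge exits to an absorbing state with no paid edge. If Nature spends its whole budget, the exit position is determined by $d\bmod m_i$. Label the absorbing state for that exit $0$ exactly when this residue makes the literal true.

Nature can win only by selecting a literal that is true under the pair $(R,d)$ held at $s_*$. If the formula is unsatisfiable, the decision maker prevents this by selecting a falsified clause. If it is satisfiable, Nature encodes a satisfying assignment and selects a true literal. For large $n$ it has time to spend its budget, since $R-d\ge D/2$ and the selection takes $O(\log n)$ stages.

We have $TD=O(2^n)$, $D=T^{\tau+o(1)}$ and $|\mathcal S|=K\,\mathrm{poly}(n)$. The assumed algorithm would therefore solve $k$-SAT in time $2^{(1-\eta/2)n}\mathrm{poly}(n)$ for every $k$. $\square$

## 6. Conclusion

The adaptive LDST models are solved by tabulating the remaining budget. Under SETH, no algorithm improves polynomially on the size of that table, either in $TD$ for whole deviations or in $1/\varepsilon$ for fractional ones. The bound on the number of cells that a strategy needs is unconditional.

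For an undiscounted fractional budget the boundary is sharp. Uncertain rewards alone can be handled to high precision in polynomial time, and one additional uncertain transition makes this task PSPACE-complete. We leave open the complexity of reward uncertainty alone when $\beta<1$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We use backward induction. Since $\gamma\le\beta$, both $q$ and $\underline q$ are nonincreasing and $2T$-Lipschitz. Also $0\le q-\underline q\le2T$.

A choice of $b$ that is feasible at $d$ remains feasible at any larger budget, which gives monotonicity.

For the Lipschitz bound, let $b$ be optimal at $d+\Delta$. If $b\ge\Delta$, spend $b-\Delta$ at $d$. This leaves the same remainder and raises the objective by at most $2T\Delta$. If $b<\Delta$, spend nothing at $d$. This raises the objective by at most $2Tb+2T(\Delta-b)=2T\Delta$.

If $d\ge T-t+1$, every $b\in[0,1]$ is feasible and leaves a budget of at least $T-t$, where $v_{t+1}$ is constant. All three properties are preserved by the maximum over actions. $\square$

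*Proof of Theorem 1.* By Lemma 1 we may cap budgets at $T$. Let $G=\lceil12T^3/\varepsilon\rceil$. Evaluate (1) with $d$ and $b$ restricted to multiples of $1/G$, rounding $\min\{x/\beta,T\}$ down to the grid.

*Accuracy.* Apply one such step to the exact $v_{t+1}$. Rounding an optimal $b$ down leaves Nature more budget, so it raises the objective by at most $2T/G$. Rounding the next budget adds at most $2T/G$. The step is nonexpansive in the supremum norm, so all action values on the grid have error at most $4T^2/G$.

At other budgets, rounding to the grid gives error at most $6T^2/G$. Acting greedily therefore loses at most $12T^2/G$ per stage, and at most $\varepsilon$ in total.

*Time.* Fix $(t,s,a)$, and let $q$ and $\underline q$ now denote the computed quantities. For each grid point $d$ we need the minimum of

$$L_x(d)=q(x)+(d-x)\big(\underline q(x)-q(x)\big)$$

over grid points $x\in[\max\{0,d-1\},d]$. Each $L_x$ is affine in $d$. Precompute the lower envelope of these lines for every dyadic block of grid points, by sorting their slopes. Each range of $x$ is a union of $O(\log(TG))$ such blocks, and each envelope is evaluated by binary search. This takes $O(TG\log^2(TG))$ operations.

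If $Q$ is a common denominator of the input, the values at stage $t$ have common denominator $(QG)^{T-t+1}$. All numbers therefore have polynomial length.

*Space.* Evaluate the same recursion depth first. It has depth $T$ and stores polynomially many bits at each level. $\square$

## Appendix B. Proof of Theorem 3

We may assume $D\le T$. With uncertain rewards only, $\underline q=q-\rho$ for a constant $\rho=\rho(s,a)\in[0,2]$. The minimum in (1) becomes

$$\min_{x\in I(d)}\Phi(x)-\rho d,\qquad \Phi(x)=q(x)+\rho x,\qquad I(d)=[\max\{0,d-1\},d].$$

The set $\{(d,x):x\in I(d)\}$ is convex. By backward induction, every $v_t(s,\cdot)$ and every $\Phi$ is convex. By Lemma 1, $\Phi$ is $4T$-Lipschitz.

Given *reserve levels* $z_{t,s,a}\in[0,T]$, let Nature always leave itself the point of $I(d)$ nearest to $z_{t,s,a}$. Let $\tilde v_t\ge v_t$ be the value of the best reply to this strategy. Starting from budget $d$, every later budget has the form $y-i$, where $y$ is $d$ or a reserve level and $i\in[0:T]$. There are polynomially many such numbers, so $\tilde v_t(s,d)$ can be computed exactly in polynomial time.

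We choose the reserve levels backward in $t$. Suppose that $\tilde v_{t+1}-v_{t+1}\le e$ on $[0,T]$. Then we can evaluate a function $\tilde\Phi$ with $0\le\tilde\Phi-\Phi\le e$. Run $J$ rounds of ternary search on $[0,T]$ using $\tilde\Phi$.

Let $x_1<x_2$ be the trisection points of a round, and suppose that $\tilde\Phi(x_1)\le\tilde\Phi(x_2)$, the other case being symmetric. Then $\Phi(x_1)\le\Phi(x_2)+e$, and convexity gives $\Phi\ge\Phi(x_2)-e$ on the discarded third. Each round thus raises the minimum over the current interval by at most $e$. Any point $z$ of the final interval satisfies

$$\Phi(z)\le\min_{[0,T]}\Phi+Je+4T^2(2/3)^J.$$

Take an endpoint $z$ of that interval as $z_{t,s,a}$. The point of $I(d)$ nearest to $z$ lies between $z$ and a minimizer of $\Phi$ on $I(d)$. By convexity, its excess over $\min_{I(d)}\Phi$ is also at most $Je+4T^2(2/3)^J$. Therefore

$$\tilde v_t-v_t\le(J+1)e+4T^2(2/3)^J.$$

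Starting from $e=0$ at stage $T+1$, the final error is at most $4T^3(J+1)^T(2/3)^J$. This is at most $\varepsilon$ for some $J=O(T^2+\log(1/\varepsilon))$. All reserve levels and query points are multiples of $3^{-J}$, so the whole computation takes time $\mathrm{poly}(N,\log(1/\varepsilon))$. $\square$
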